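# Regular ω-Languages with a Trivial Right Congruence: How Many Summands?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angluin and Fisman showed that a regular ω-language has a trivial right congruence exactly when it has the form $\Sigma^*(R_1^\omega+\cdots+R_k^\omega)$ for regular languages $R_i$, and that one summand is not always enough. How far can the number of summands be reduced? Its least value is also the least number of accepting states of a nondeterministic Büchi automaton for the language.

We show that deciding whether two given summands can be replaced by one is NEXPTIME-complete, even over two letters. Moreover, for every $k\ge2$ it is NEXPTIME-hard to distinguish a sum of $k$ summands that can be replaced by a single summand from one that cannot be shortened at all. With a matching upper bound, this shows that minimizing the number of *accepting* states of a nondeterministic Büchi automaton is NEXPTIME-complete, although minimizing the total number of states is in PSPACE. When the language is given by a deterministic co-Büchi or parity automaton, the problem is PSPACE-complete. Finally, over alphabets of linear size, going from two accepting states to one can be possible and yet require exponentially many states.

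## 1 Introduction

The right congruence of a language of finite words determines the structure of its minimal automaton. For ω-languages it may say nothing at all. If membership does not depend on any finite prefix, then all finite words are equivalent, however complicated the language is. Such a right congruence is called *trivial*.

Angluin and Fisman [1] characterize the regular ω-languages with a trivial right congruence in two steps. They first observe that every language $\Sigma^*R^\omega$ has this property, and ask whether the converse holds. The language $(a+b)^*(a^\omega+b^\omega)$ shows that it does not. They then prove [1, Proposition 4] that finite sums suffice: the languages in question are exactly those of the form

$$\Sigma^*(R_1^\omega+\cdots+R_k^\omega)\tag{1}$$

with $R_1,\ldots,R_k$ regular. Their proof uses one summand for each accepting set of a deterministic Muller automaton. It is natural to try to sharpen this result by finding the least $k$, or at least by recognizing the languages for which the first guess, $k=1$, is right.

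We call the least $k$ the *degree* of the language. The notion extends to all regular ω-languages, where it counts the summands $UV^\omega$ of an ω-regular expression, or equivalently the accepting states of a nondeterministic Büchi automaton.

Our main result (Proposition 7) is that the degree is very hard even to estimate. Given an expression (1) over two letters with $k\geq 2$ summands, it is NEXPTIME-hard to tell whether its degree is $1$ or $k$. Thus no polynomial-time algorithm can, for all expressions of degree one, certify that even one summand can be saved. This conclusion needs no complexity assumption. In contrast, the total number of states of a Büchi automaton can be minimized in polynomial space, since one can guess a smaller automaton and test equivalence [10].

We also prove matching upper bounds and treat deterministic automata. Table 1 summarizes the results.

| Language with a trivial right congruence, given by | Is the degree at most one? |
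|---|---|
| a deterministic Büchi automaton | always |
| a deterministic co-Büchi or parity automaton | PSPACE-complete |
| a nondeterministic Büchi automaton, or an expression (1) | NEXPTIME-complete |

*Table 1. The lower bounds hold over two letters, for languages of degree at most two. The PSPACE and NEXPTIME upper bounds hold for every bound on the degree and without any assumption on the right congruence.*

Section 2 gives the definitions and reviews earlier work. Section 3 presents languages of small and of large degree, an exponential lower bound on the size of a single summand, and a reduction to two letters. Sections 4 and 5 prove the lower bounds for expressions and for deterministic automata. Section 6 proves the upper bounds, and Section 7 lists some remaining questions.

## 2 Preliminaries

We write $[i..j]$ for $\{i,\ldots,j\}$ and use $+$ for the union of languages. A *rotated power* of a nonempty word $y$ is a word $(y_2y_1)^q$ with $y=y_1y_2$ and $q\ge1$.

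**Automata and acceptors.** Acceptance is defined on states, as in [1]. A run of a nondeterministic or deterministic Büchi automaton (NBA, DBA) accepts if it visits an accepting state infinitely often. A run of a deterministic co-Büchi automaton (DCA) accepts if it visits the *marked* states finitely often. A run of a deterministic parity automaton (DPA) accepts if the least color it sees infinitely often is odd. A run of a deterministic Muller automaton (DMA) accepts if the set of states it visits infinitely often is one of the accepting sets.

Deterministic automata are assumed complete, with all states reachable. A DCA is a special case of a DPA. We use the classical fact that two regular ω-languages are equal if they contain the same ultimately periodic words $xy^\omega$ [2, 8].

**Right congruence and degree.** For $L\subseteq\Sigma^\omega$, put $x\sim_L y$ if $xw\in L\Leftrightarrow yw\in L$ for all $w\in\Sigma^\omega$. This right congruence is *trivial* if it has one class, that is, if $xw\in L\Leftrightarrow w\in L$ for all $x$ and $w$. In that case every state of a deterministic automaton for $L$ accepts $L$.

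The *degree* $\deg(L)$ of a regular ω-language is the least $k$ such that
$$L=U_1V_1^\omega+\cdots+U_kV_k^\omega$$
for regular $U_i\subseteq\Sigma^*$ and $V_i\subseteq\Sigma^+$. The following restates the standard translations between expressions and automata.

**Proposition 1.** *The degree of $L$ is the least number of accepting states of an NBA for $L$. An expression with $k$ summands can be converted in polynomial time into an NBA with $k$ accepting states. If $\sim_L$ is trivial, then $\deg(L)$ is also the least $k$ for which $L$ has the form (1).*

**Proof.** Given an NBA with accepting states $f_1,\ldots,f_k$, let $U_i$ consist of the words leading to $f_i$, and let $V_i$ consist of the nonempty words labeling loops at $f_i$.

Conversely, take finite automata for the $U_i$ and $V_i$, and add one accepting state $f_i$ for each $i$. Add $\epsilon$-moves from the final states for $U_i$ and $V_i$ to $f_i$, from $f_i$ to the initial state for $V_i$, and from a new initial state to the initial states for the $U_i$. Then replace each path that reads exactly one letter by a transition.

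If $\sim_L$ is trivial and $U_i\neq\emptyset$, then $U_iV_i^\omega\subseteq L$ implies $\Sigma^*V_i^\omega\subseteq L$. So $U_i$ can be replaced by $\Sigma^*$. □

**Lemma 2.** *Let $U\subseteq\Sigma^*$ and $V\subseteq\Sigma^+$ satisfy $UV\subseteq U$ and $VV\subseteq V$. Then $xy^\omega\in UV^\omega$ iff there are a factorization $y=y_1y_2$ and numbers $p\ge0$, $q\ge1$ such that $xy^py_1\in U$ and $(y_2y_1)^q\in V$.*

**Proof.** The condition is clearly sufficient. If $xy^\omega=uv_1v_2\cdots$ with $u\in U$ and $v_s\in V$, then two of the lengths $|uv_1\cdots v_s|$ exceed $|x|$ and are congruent modulo $|y|$. Cut the word at these two positions. □

Since $(R^+)^\omega=R^\omega$, we may assume in (1) that each $R_i$ is closed under concatenation. The language $L$ of (1) then has two properties, on which our lower bounds rest.

- **Covering.** If $y^\omega\in L$, then some $R_i$ contains a rotated power of $y$.
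- **Gluing.** If $u$ and $u'$ belong to the same $R_i$, then $(uu')^\omega\in L$.

**Generators and minimization.** Representations by sums of sets $UV^\omega$ go back to Büchi [2]. Staiger [11] studied the right congruence of ω-languages, including the trivial case. Apart from [1], the closest work is that of Latteux and Timmerman [5] and Litovsky and Timmerman [12] on the sets $R$ that generate a given regular ω-power $R^\omega$. Their decidability results enlarge a generator to a union of classes of a finite congruence, and our upper bounds start from the same idea. For deterministic Büchi automata, Schewe [9] proved that minimization is NP-complete, by a reduction in which the accepting states encode a vertex cover. We know of no earlier classification of the complexity of the degree, even for degree one.

Two ingredients of our main reduction have precedents elsewhere. Describing the violations of a format by a short regular expression is the method of Meyer and Stockmeyer [6]. The gap between $1$ and $k$ is in the spirit of the covering problems of Guruswami, Håstad and Sudan [4], and the use of several layers recalls the construction of Dinur, Guruswami, Khot and Regev [3]. Our argument does not use probabilistically checkable proofs.

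## 3 ω-Languages of small and of large degree

Is one summand per accepting set ever necessary? A direct generalization of the example from [1] shows that it is.

**Proposition 3.** *For every $n\ge2$ there is a DMA with $n$ states over $n$ letters whose language has a trivial right congruence, and whose degree equals its number $\binom n{\lfloor n/2\rfloor}$ of accepting sets.*

**Proof.** The automaton remembers the last letter, and accepts if exactly $\lfloor n/2\rfloor$ letters occur infinitely often. For each set $S$ of that many letters, let $y_S$ be a word whose letters are exactly those of $S$. By covering, some summand contains a rotated power of $y_S$. By gluing, different sets $S$ need different summands. The upper bound is the construction in [1]. □

At the other extreme, deterministic Büchi languages never need a sum.

**Proposition 4.** *If $L$ is accepted by a DBA and $\sim_L$ is trivial, then $\deg(L)\le1$.*

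**Proof.** Let $R$ be the regular set of words on which the run from every state enters an accepting state. Clearly $R^\omega\subseteq L$. If $w\in L$, then every suffix of $w$ is accepted from every state, and hence has a prefix in $R$. Thus $L=R^\omega=\Sigma^*R^\omega$. □

When a single summand exists, can it be chosen small? The answer is negative, already for deterministic co-Büchi automata.

**Proposition 5.**

(a) *For every $n\geq 1$ there is a language $L_n$ over $2n$ letters, of degree one and with a trivial right congruence, that is accepted by a DCA with $3n$ states and by an NBA with $2n+3$ states of which two are accepting. Every NBA for $L_n$ with one accepting state has at least $2^n$ states.*

(b) *Every language of degree one with a trivial right congruence that is accepted by a DCA with $n$ states has an NBA with one accepting state and $O(2^n)$ states.*

**Proof.** (a) Let $\Gamma=\{\gamma_1,\ldots,\gamma_n\}$ and $\Sigma=\Gamma\cup\{\diamond_1,\ldots,\diamond_n\}$. Let $P_i$ be the set of words over $\Gamma$ with an even number of occurrences of $\gamma_i$, and let $P$ be the set of nonempty words that lie in every $P_i$. Put
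$$L_n=\Sigma^*\bigl(\Gamma^\omega+(\diamond_1P_1+\cdots+\diamond_nP_n)^\omega\bigr).$$

A DCA stores the index $i$ of the last letter $\diamond_i$ and the parity of the number of $\gamma_i$ since then. If it reads $\diamond_j$ while this parity is odd, it enters a marked copy of the state $(j,\text{even})$. This takes $3n$ states. An NBA uses the $2n$ counting states, an initial state, and one accepting state for each summand.

Let $R=P+\diamond_1P_1+\cdots+\diamond_nP_n$. Since $P_iP\subseteq P_i$, we have $R^\omega\subseteq L_n$. In every word of $\Gamma^\omega$, infinitely many prefixes have the same vector of letter parities, so $\Gamma^\omega\subseteq\Gamma^*P^\omega$. Hence $L_n=\Sigma^*R^\omega$.

Now take any NBA for $L_n$ with a single accepting state $f$, and let $V$ be the set of nonempty labels of loops at $f$. Then $L_n=\Sigma^*V^\omega$. By covering, $V$ contains a power of each $\diamond_i$. Gluing these to a word of $V\cap\Gamma^+$ shows that $V\cap\Gamma^+\subseteq P$.

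A cyclic Gray code gives a word $y\in P$ of length $2^n$ whose proper prefixes have pairwise different parity vectors. By covering, some loop at $f$ is labeled by a rotated power $u$ of $y$. The prefixes of $u$ of lengths $0,\ldots,2^n-1$ also have pairwise different parity vectors. If two of them led to the same state on this loop, deleting the part between them would give a word of $V\cap\Gamma^+$ outside $P$. So there are at least $2^n$ states.

(b) Let $L=\Sigma^*R^\omega$, with $R$ closed under concatenation. There is a state $q$ from which no word of $R$ enters a marked state, since otherwise we could build a rejected word of $R^\omega$. Let $S$ consist of $q$ and the states reached from $q$ by words of $R$. Let $R'$ be the set of nonempty words that, from every state of $S$, enter no marked state and end in $S$. Then $R\subseteq R'$. Every word of $R'^\omega$ is accepted from $q$, and so lies in $L$. Thus $L=\Sigma^*R'^\omega$, and the subset construction gives an automaton for $R'$ with $O(2^n)$ states. □

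Our reductions are easier to describe over large alphabets. Encoding the letters needs some care, because a summand might gain from cutting words in the middle of a codeword. For the following code it does not. Given $\Sigma=\{\sigma_1,\ldots,\sigma_m\}$, let $h$ be the morphism with $h(\sigma_i)=a^ib^{m+1-i}$, and put $\widehat L=\{a,b\}^*h(L)$.

**Proposition 6.** *If $L$ is regular and $\sim_L$ is trivial, then $\sim_{\widehat L}$ is trivial and $\deg(\widehat L)=\deg(L)$. An expression (1) for $L$ can be converted in polynomial time into one for $\widehat L$ with the same number of summands, and a DCA for $L$ into a DCA for $\widehat L$.*

**Proof.** If $L$ is given by (1), then $\widehat L=\{a,b\}^*(h(R_1)^\omega+\cdots+h(R_k)^\omega)$. This proves the claim on expressions, the triviality of $\sim_{\widehat L}$, and $\deg(\widehat L)\le\deg(L)$.

Call a position between a $b$ and an immediately following $a$ a *boundary*. The boundaries of $h(w)$ are exactly the ends of its codewords. So if $h(w)$ and $h(w')$ have a common suffix, then so do $w$ and $w'$. In particular, $h(w)\in\widehat L$ iff $w\in L$.

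Now let $\widehat L=\{a,b\}^*(R_1^\omega+\cdots+R_k^\omega)$, and let $R$ be one of the $R_i$, assumed nonempty. A periodic word in $\widehat L$ is a suffix of some $h(w)$. Its boundaries therefore form one residue class modulo $m+1$, with a codeword between any two consecutive ones.

Apply this to $u^\omega$ for $u\in R$. We find that $m+1$ divides $|u|$, and we obtain a residue $o(u)\in[0..m]$. For $u,u'\in R$, both $uu$ and $u'u'$ contain a boundary, so the word $(uuu'u')^\omega\in\widehat L$ shows that $o(u)=o(u')$. Call this common value $o$. Each $u\in R$ can then be written as
$$u=s(u)\,h(v)\,p(u),\qquad |s(u)|=o,\quad |p(u)|=m+1-o,$$
for some $v\in\Sigma^*$, and $p(u)s(u')$ is a codeword for all $u,u'\in R$.

If some $p(u)$ contains a $b$, then $s(u')=b^o$ for all $u'$. In this case $R=b^oR'$ with $R'b^o\subseteq h(\Sigma^+)$. Otherwise $p(u)=a^{m+1-o}$ for all $u$, and $R=R'a^{m+1-o}$ with $a^{m+1-o}R'\subseteq h(\Sigma^+)$. In either case, the identity $\{a,b\}^*(XY)^\omega=\{a,b\}^*(YX)^\omega$ gives a regular $S\subseteq\Sigma^+$ with $\{a,b\}^*R^\omega=\{a,b\}^*h(S^\omega)$.

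Doing this for each $R_i$, we see that $w\in L$ iff $h(w)$ has a suffix in some $h(S_i^\omega)$. This holds iff $w$ has a suffix in some $S_i^\omega$. Hence $\deg(L)\le k$.

Finally, a DCA for $\widehat L$ splits its input at the boundaries and passes each piece that is a codeword to the DCA for $L$. It visits a marked state for every other piece. If a piece grows longer than $m+1$, it remains in marked states until the piece ends. Finitely many malformed pieces do no harm, because every state of the original DCA accepts $L$. □

## 4 One summand or all of them

By covering, the summands must choose a place to cut each periodic word of the language. By gluing, the choices made within one summand constrain each other. We use exponentially many periodic words, each listing all the ways to tile a few cells of a large square. Choosing a cut then means choosing tiles.

**Tilings.** An instance of the tiling problem consists of a finite set $T$ of tiles, relations $H_\to,H_\uparrow\subseteq T\times T$, a tile $t_0$, and a number $n$ in unary. A *cell* is an element of $[0..2^n-1]^2$, written with $2n$ bits. A *solution* is a map $\tau$ from cells to tiles such that $\tau(0,0)=t_0$, horizontally adjacent tiles are related by $H_\to$, and vertically adjacent tiles are related by $H_\uparrow$. Deciding whether a solution exists is NEXPTIME-complete [7, Problem 20.2.10]. By duplicating tiles we may assume that $T=\{0,1\}^e$ with $e\ge1$.

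A *placement* is a pair $(c,t)$ of a cell and a tile. We say that $(c,t)$ *agrees with* $(c',t')$ if the following four conditions hold.

1. If $c'=c$, then $t'=t$.
2. If $c'$ is the right neighbor of $c$, then $(t,t')\in H_\to$.
3. If $c'$ is the upper neighbor of $c$, then $(t,t')\in H_\uparrow$.
4. If $c=(0,0)$, then $t=t_0$.

Any two placements taken from one solution agree. Conversely, suppose that $\tau,\tau'$ are maps from cells to tiles and that $(c,\tau(c))$ agrees with $(c',\tau'(c'))$ for all cells $c,c'$. Then $\tau=\tau'$ by condition 1, and $\tau$ is a solution by the other three.

**Proposition 7.** *From a tiling instance and a number $k\ge2$ in unary, one can compute in polynomial time an expression (1) over two letters with $k$ summands. Its language has degree $1$ if the instance has a solution, and degree $k$ otherwise.*

**Proof.** By Proposition 6 we may use a larger alphabet. Put $r=k-1$.

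*The language.* For each *layer* $j\in[1..k]$ take three letters $\Gamma_j=\{\#_j,0_j,1_j\}$, and let $\Sigma$ be the disjoint union of the $\Gamma_j$. Given cells $\bar c=(c_1,\ldots,c_r)$ and tiles $\bar t=(t_1,\ldots,t_r)$, the *block* $\langle\bar c,\bar t\rangle_j$ is the word
$$\#\,c_1\cdots c_r\,t_1\cdots t_r$$
written in the letters of layer $j$. Its $i$-th placement is $(c_i,t_i)$. Its *successor* is $\langle\bar c,\bar t+1\rangle_j$, where $\bar t$ is read as a binary number modulo $2^{re}$. Let $B_j$ be the set of blocks of layer $j$.

Let $E$ be the set of words $\beta\beta'$ in which $\beta$ and $\beta'$ are blocks of the same layer and $\beta'$ is not the successor of $\beta$.

For $i,i'\in[1..r]$, let $A_{i,i'}$ be the set of words $\beta\gamma z\beta'\gamma'$ such that, for some layers $j<j'$:

- $\beta\in B_j$, and $\gamma$ is a letter outside $\Gamma_j$;
- $z\in\Sigma^*$;
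- $\beta'\in B_{j'}$, and $\gamma'$ is a letter outside $\Gamma_{j'}$;
- the $i$-th placement of $\beta$ agrees with the $i'$-th placement of $\beta'$.

Thus $A_{i,i'}$ compares two blocks, each of which is the last one before a change of layer. Put
$$F=E+A_{1,1}\Sigma^*A_{1,2}\Sigma^*\cdots\Sigma^*A_{r,r},\qquad G=\Sigma^*F\Sigma^*,$$
where the product runs through all $r^2$ pairs $(i,i')$. Our expression is
$$L=\Sigma^*\bigl((G+B_1)^\omega+B_2^\omega+\cdots+B_k^\omega\bigr).$$
A word lies in $G^\omega$ iff each of its suffixes has a factor in $F$. Therefore
$$L=G^\omega+\Sigma^*B_1^\omega+\cdots+\Sigma^*B_k^\omega.\tag{2}$$

*The size of the expression.* Let $x,x'$ be $\nu$-bit numbers, with bit $1$ the least significant. Then $x'=x+1$ modulo $2^\nu$ iff $x'[1]\ne x[1]$ and, for all $i<\nu$,
$$x'[i+1]\neq x[i+1]\iff (x[i]=1\text{ and }x'[i]=0).$$
Overflow occurs iff $x[\nu]=1$ and $x'[\nu]=0$. So equality and incrementation, with or without wrap-around, are conjunctions of $O(\nu)$ conditions on at most four bits each. Their negations have disjunctive normal forms (DNFs) with $O(\nu)$ terms.

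Each term just fixes some bits, so the pairs of blocks of a given layer that satisfy it form a concatenation of sets of letters. This gives an expression of polynomial size for $E$.

Each of the four conditions for agreement is a disjunction of such a negation and a condition on the tiles. The latter has a DNF with at most $|T|^2$ terms. Multiplying out these four DNFs gives a DNF of polynomial size for agreement. A sum over its terms and over $j<j'$ gives an expression of polynomial size for $A_{i,i'}$. Hence the whole expression can be written down in polynomial time.

*A solution gives one summand.* Let $\tau$ be a solution. Call $\langle\bar c,\bar t\rangle_j$ *correct* if $t_i=\tau(c_i)$ for all $i$, and let $C_j$ be the finite set of correct blocks of layer $j$. Put
$$R=G+B_1^*C_1+\cdots+B_k^*C_k.$$
We claim that $L=\Sigma^*R^\omega$.

Clearly $G^\omega\subseteq R^\omega$. Let $w\in B_j^\omega\setminus G^\omega$. Some suffix of $w$ has no factor in $E$, so eventually every block is followed by its successor. From then on $\bar c$ is fixed and $\bar t$ cycles through all its values. Thus infinitely many blocks are correct, and $w\in(B_j^*C_j)^\omega$. By (2), $L\subseteq\Sigma^*R^\omega$.

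Conversely, let $w=u_1u_2\cdots$ with all $u_s\in R$. If infinitely many $u_s$ lie in $G$, then $w\in G^\omega$. Otherwise, for all large $s$ we have $u_s\in B_{j_s}^*C_{j_s}$ for some layer $j_s$. If $j_s$ is eventually constant, then $w\in L$ by (2). If it is not, then there are two layers $j<j'$ that are each left infinitely often. Eventually each such change of layer comes directly after a correct block, and all placements of correct blocks agree. So every suffix of $w$ has a factor in every $A_{i,i'}$, and again $w\in G^\omega$. This proves the claim. As $L\neq\emptyset$, its degree is $1$.

*Fewer than $k$ summands give a solution.* Suppose that $L=\Sigma^*(R_1^\omega+\cdots+R_r^\omega)$, with each $R_s$ closed under concatenation and possibly empty. For a layer $j$ and an $r$-tuple $\bar c$ of cells, let
$$y(j,\bar c)=\langle\bar c,0\rangle_j\,\langle\bar c,1\rangle_j\cdots\langle\bar c,2^{re}-1\rangle_j.$$
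Then $y(j,\bar c)^\omega\in L$. By covering, we can choose an index $s(j,\bar c)\in[1..r]$ and a rotated power $u(j,\bar c)$ of $y(j,\bar c)$ that lies in $R_{s(j,\bar c)}$.

Say that $s$ is *full* in layer $j$ if every cell is a component of some tuple $\bar c$ with $s(j,\bar c)=s$. Every layer $j$ has a full index. Otherwise, choose for each $s\in[1..r]$ a cell $c_s$ that is a component of no tuple with index $s$ in layer $j$. The tuple $(c_1,\ldots,c_r)$ has some index $s$ and contains $c_s$, a contradiction. Since $k>r$, some index $s$ is full in two layers $j<j'$.

Take any tuples $\bar c,\bar c'$ with $s(j,\bar c)=s(j',\bar c')=s$, and put $u=u(j,\bar c)$ and $u'=u(j',\bar c')$. By gluing, $w=(uu')^\omega$ lies in $L$. It changes layers infinitely often, so by (2) it lies in $G^\omega$.

A factor of $w$ in $E$ would use only one layer, and hence lie within $u$ or within $u'$. But these are factors of $y(j,\bar c)^\omega$ and $y(j',\bar c')^\omega$, where every block is followed by its successor. So $w$ has no factor in $E$. It must therefore have a factor $\beta\gamma z\beta'\gamma'$ in every $A_{i,i'}$.

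Only the layers $j<j'$ occur in $w$, and both $\beta$ and $\beta'$ are followed by a change of layer. Hence $\beta$ is a suffix of $u$ and $\beta'$ is a suffix of $u'$. We conclude that $u$ ends in a complete block $\langle\bar c,\bar t\rangle_j$, that $u'$ ends in a complete block $\langle\bar c',\bar t'\rangle_{j'}$, and that every placement of the first block agrees with every placement of the second.

For each cell $c$, use fullness in layer $j$ to choose $\bar c$ and $i$ with $s(j,\bar c)=s$ and $c_i=c$. Let $\tau(c)$ be the $i$-th tile of the last block of $u(j,\bar c)$. Define $\tau'$ in the same way from layer $j'$. Then $(c,\tau(c))$ agrees with $(c',\tau'(c'))$ for all cells $c,c'$, so $\tau$ is a solution. □

Together with Proposition 1, this gives the following.

**Corollary 8.** *Given an NBA over two letters with $k\ge2$ accepting states, whose language has a trivial right congruence, it is NEXPTIME-hard to distinguish these two cases:*

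- *an equivalent NBA with one accepting state exists;*
- *every equivalent NBA has at least $k$ accepting states.*

*This holds for each fixed $k$, and also when $k$ is part of the input.*

## 5 ω-Languages given by deterministic automata

The reduction above relies on nondeterminism to compare placements. Does the problem become easy for deterministic automata? It does for DBAs with a trivial right congruence, by Proposition 4. For DCAs it remains hard, now because there are many periodic words to cover.

**Proposition 9.** *Deciding whether the language of a DCA has degree one is PSPACE-hard. This holds over two letters, for languages of degree at most two with a trivial right congruence.*

**Proof.** We reduce from the following problem. Given a CNF formula $\varphi(z,z')$ on two $\ell$-bit strings, is there an infinite *trajectory*, that is, a sequence $z_1,z_2,\ldots$ with $\varphi(z_s,z_{s+1})$ for all $s$?

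This problem is PSPACE-hard by a standard argument. Fix a deterministic polynomial-space machine and an input. Let $z$ hold a configuration and a counter whose range exceeds the number of configurations. If the configuration is accepting, require $z'$ to hold the initial configuration with counter $0$. Otherwise, require that the counter is not maximal, and that $z'$ holds the next configuration with the counter incremented. Auxiliary bits in $z'$ for the gates of a circuit turn this condition into a CNF. An infinite trajectory must restart infinitely often, so one exists iff the machine accepts.

By adding unused bits or repeating clauses, assume that $\varphi$ has exactly $\ell$ clauses. Let $\Gamma=[1..\ell]\times\{0,1\}$, and call the first component of a letter its *index*. Write a string $z$ as the *row* $(1,z[1])\cdots(\ell,z[\ell])$. Let $E$ consist of the words $u\in\Gamma^{3\ell}$ for which one of the following holds:

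- the indices in $u$ are not cyclically consecutive;
- they are, and the first two complete rows in $u$ violate clause $g$, where $g$ is the index of the first letter of $u$.

A deterministic finite automaton for $E$ needs only $g$, the number of letters read, and two flags.

If an infinite trajectory exists, then a periodic one exists, and its rows form a word $y^\omega$ with no factor in $E$. Conversely, suppose that a word of $\Gamma^\omega$ has no factor in $E$. After a finite prefix it is a sequence of rows. Each pair of consecutive rows, except perhaps the first, is tested against every clause by some factor of length $3\ell$. So the word yields an infinite trajectory.

Let $\Sigma=\Gamma\cup\{\diamond\}$ and
$$L=\Sigma^*\bigl((\diamond+E\Gamma^*)^\omega+\Gamma^\omega\bigr).$$
Call an occurrence of $\diamond$ *bad* if it is followed neither by $\diamond$ nor by a word of $E$. Then $L$ consists of the words with finitely many bad occurrences. A DCA of polynomial size restarts the automaton for $E$ after each $\diamond$, and visits a marked state each time an occurrence turns out to be bad.

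If there is no infinite trajectory, then every suffix of every word of $\Gamma^\omega$ has a factor in $E$. Hence $\Gamma^\omega\subseteq\Gamma^*(E\Gamma^*)^\omega$. The second summand is redundant, and $\deg(L)=1$.

If there is one, take $y^\omega\in\Gamma^\omega$ with no factor in $E$, and suppose that $L=\Sigma^*R^\omega$ with $R$ closed under concatenation. By covering, $R$ contains a power $\diamond^p$ and a rotated power $u$ of $y$. By gluing, $(\diamond^pu)^\omega\in L$. But this word has infinitely many bad occurrences. So $\deg(L)=2$.

Since PSPACE is closed under complement, Proposition 6 completes the proof. □

## 6 Matching upper bounds

In this section the right congruence is arbitrary. Let $\mathcal A$ be an NBA or a DPA with $n$ states that accepts $L$. We use the usual transition morphism $\eta:\Sigma^*\to M$ [8], where $M$ is its image and the empty word is given a separate identity $1$.

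- For an NBA, $\eta(u)$ records, for each pair of states, whether $u$ labels a path between them, and whether some such path enters an accepting state.
- For a DPA, $\eta(u)$ records, for each state, the state reached on $u$ and the least color of a state entered on the way.

Elements of $M$ have polynomial size and can be multiplied in polynomial time. Membership of a word $u_0u_1u_2\cdots$ in $L$ depends only on the sequence $\eta(u_0),\eta(u_1),\ldots$. In particular, whether $xy^\omega\in L$ depends only on $s=\eta(x)$ and $t=\eta(y)$, and can be decided from them in polynomial time. If $xy^\omega\in L$, we call the pair $(s,t)$ *accepting*.

A *candidate* consists of sets $X_i\subseteq M$ and $Y_i\subseteq M\setminus\{1\}$, for $i\in[1..k]$, such that $X_iY_i\subseteq X_i$ and $Y_iY_i\subseteq Y_i$. Its language is
$$K=\bigcup_{i=1}^k\eta^{-1}(X_i)\bigl(\eta^{-1}(Y_i)\bigr)^\omega.$$

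An automaton for $K$ may be exponentially large, so a general equivalence test would take exponential space. Closure under products allows a cheaper test.

**Lemma 10.** *Given membership tests for the sets $X_i$ and $Y_i$, one can decide in space polynomial in $k$ and the size of $\mathcal A$ whether these sets form a candidate with $K=L$.*

**Proof.** Membership in $M$ is a reachability problem on objects of polynomial size. So $M$ can be enumerated, and the closure conditions checked, in polynomial space. To compare $K$ with $L$ it suffices to consider ultimately periodic words.

By Lemma 2, every ultimately periodic word of $K$ has the form $uv^\omega$ with $(\eta(u),\eta(v))\in X_i\times Y_i$ for some $i$. Thus $K\subseteq L$ iff all pairs in all the sets $X_i\times Y_i$ are accepting.

For the other inclusion, fix an accepting pair $(s,t)$. Call $(m_1,m_2)\in M\times M$ *good* if
$$s\,t^p\,m_1\in X_i\quad\text{and}\quad(m_2m_1)^q\in Y_i$$
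for some $i$, some $p\ge0$ and some $q\ge1$. It suffices to try $p,q\le|M|$. Let $\eta(x)=s$ and $\eta(y)=t$. By Lemma 2, $xy^\omega\in K$ iff $(\eta(y_1),\eta(y_2))$ is good for some factorization $y=y_1y_2$.

Consider the graph on $M\times M$ with the edges
$$(m_1,\ \eta(\sigma)m_2)\xrightarrow{\ \sigma\ }(m_1\eta(\sigma),\ m_2)\qquad(\sigma\in\Sigma).$$
A word $y$ labels a path from $(1,t)$ to $(t,1)$ iff $\eta(y)=t$. The vertices of this path are exactly the pairs $(\eta(y_1),\eta(y_2))$ with $y=y_1y_2$. Indeed, the first components are determined forwards from $1$, and the second components backwards from $1$.

Hence $L\not\subseteq K$ iff, for some accepting pair $(s,t)$, there is a path from $(1,t)$ to $(t,1)$ with no good vertex. Savitch's algorithm decides this in polynomial space. □

**Proposition 11.** *Given $k$ in unary, deciding whether $\deg(L)\le k$ is in NEXPTIME if $L$ is given by an NBA, and in PSPACE if $L$ is given by a DPA.*

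**Proof.** A candidate with $K=L$ shows that $\deg(L)\le k$. Conversely, suppose that $L=U_1V_1^\omega+\cdots+U_kV_k^\omega$.

For an NBA, put $X_i=\eta(U_iV_i^*)$ and $Y_i=\eta(V_i^+)$. These sets form a candidate, and $L\subseteq K$. Every word of $K$ has a factorization with the same images under $\eta$ as a factorization of a word of some $U_iV_i^\omega$. So $K\subseteq L$. We can therefore guess the sets, which have exponential size, and apply Lemma 10 in exponential time.

For a DPA we find a candidate with a short description. Let $Q_i$ be the set of states reached from the initial state by words of $U_iV_i^*$. Let $D_i$ be the set of triples $(q,c,q')$ such that $q\in Q_i$ and some word of $V_i^+$ leads from $q$ to $q'$ with least color $c$. Define the candidate as follows.

- $X_i$ contains the elements of $M$ that take the initial state into $Q_i$.
- $Y_i$ contains the elements $m\ne1$ such that, for every $q\in Q_i$, the color $c$ and the state $q'$ that $m$ records for $q$ satisfy $(q,c,q')\in D_i$.

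All triples of $D_i$ end in $Q_i$. Also, if $(q,c,q')$ and $(q',c',q'')$ lie in $D_i$, then so does $(q,\min(c,c'),q'')$. So these sets form a candidate, and clearly $L\subseteq K$.

Now consider a word $u_0u_1\cdots$ with $\eta(u_0)\in X_i$ and $\eta(u_s)\in Y_i$ for $s\ge1$. Replace $u_0$ by a word of $U_iV_i^*$ that reaches the same state. Replace each later $u_s$ by a word of $V_i^+$ that has the same target and least color from the state in which $u_s$ is read. The new word lies in $U_iV_i^\omega\subseteq L$, and the least color seen infinitely often is unchanged. Thus $K\subseteq L$.

The sets $Q_i$ and $D_i$ have polynomial size and provide the membership tests. We guess them and apply Lemma 10, using NPSPACE = PSPACE. □

**Corollary 12.** *Deciding whether a regular ω-language has degree at most $k$ is NEXPTIME-complete for NBAs and for ω-regular expressions, and PSPACE-complete for DCAs and DPAs. The lower bounds already hold for $k=1$, over two letters, and for languages of degree at most two with a trivial right congruence.*

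## 7 Discussion

The characterization of trivial right congruences in [1] leaves the number of summands free. We have shown that the number used in its proof is sometimes necessary, and that no efficient procedure can find the least number. Recognizing the simple form $\Sigma^*R^\omega$ is NEXPTIME-complete even when the language is presented with two summands. When that form exists, the automaton for $R$ may have to be exponentially large.

Some questions remain. For an NBA with $n$ states, passing to the least number of accepting states can cost $2^{\Omega(n)}$ states by Proposition 5, and costs at most $2^{O(n^2)}$ by the proof of Proposition 11. We do not know the exact order. We also do not know whether the gap between $1$ and $k$ in Proposition 7 has a PSPACE-hard analogue for deterministic automata when $k>2$. Finally, our reductions use the free prefix $\Sigma^*$, so they do not determine the complexity of deciding whether a language is itself an ω-power $R^\omega$.
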